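# Bit-Optimal Federated AUC Maximization: Cyclic Client Participation Matches Every Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated AUC maximization with a general pairwise loss requires clients to exchange prediction scores as well as models. Vangapally et al. (2026) treat cyclic client participation and, under the Polyak–Łojasiewicz (PL) condition, reach accuracy $\epsilon$ with $\widetilde O(\epsilon^{-1/2})$ rounds and $\widetilde O(1/\epsilon)$ transmitted scores. We determine how far this traffic can be reduced, up to logarithmic factors, for $N$ clients, cohorts of $M$ clients per round, and models of dimension $d$. First, we prove a lower bound for all algorithms, even those that choose each cohort adaptively and reach all its members with one message. Second, we match it under cyclic participation, for every smooth pairwise loss. For the hardest loss and $N\le c/\epsilon$, the optimal number of bits is

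$$\widetilde\Theta\Big(Nd+\big[(N\min\{1,d/M\})^{3/4}+N^{1/2}\min\{d,N\}^{1/4}\big]\,\epsilon^{-1/4}\Big).$$

For the squared hinge loss, the exponent of $1/\epsilon$ is $1/5$. The square, logistic and sigmoid losses cost $\widetilde\Theta(Nd)$.

## 1 Introduction

Federated learning (FL) trains a model on data that stay with their owners. When the classes are imbalanced, a common goal is to maximize the area under the ROC curve (AUC) through a pairwise surrogate:

$$\min_{w\in\mathbb R^d}F(w)=\frac1{N^2}\sum_{i,j=1}^N\mathbb E_{z\sim\mathcal D_1^i}\,\mathbb E_{z'\sim\mathcal D_2^j}\,\psi\big(h(w;z),h(w;z')\big).\tag{1}$$

Here $\mathcal D_1^i$ and $\mathcal D_2^i$ are the positive and negative data of client $i$, $h$ is a scoring model, and $\psi$ is the loss.

For the square loss, a minimax reformulation removes the coupling between clients (Ying et al., 2016; Guo et al., 2020). For general losses, clients share scores (Guo et al., 2023). Vangapally et al. (2026) extended both approaches to cyclic participation, where the server visits $K$ groups in a fixed order and samples $M$ clients at each visit. Under the PL condition they state the same $\widetilde O(K\epsilon^{-1/2})$ round bound for both approaches. Their pairwise method transmits $\widetilde O(KMd\epsilon^{-1/2}+\epsilon^{-1})$ real numbers. They conclude, by comparing upper bounds, that a cyclic schedule need not reduce efficiency.

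Upper bounds cannot show how much of this traffic is necessary, or whether a server free to choose its clients could do better. We answer both questions by counting bits.

**A Lower Bound for Every Selection Rule.** Theorem 4.3 places no restriction on local computation, on the content of messages, or on the choice of cohorts. Its main tool is an asymmetric bound for sums of inner products, which accounts for the fact that a download can serve $M$ clients while an upload describes only one.

**A Matching Cyclic Algorithm.** Theorem 5.3 attains the bound for every number of groups $K$. Thus no selection rule improves on cyclic participation by more than logarithmic factors, for any smooth loss.

**The Roles of the Loss and the Cohort Size.** The square and squared hinge losses are exponentially separated in their dependence on $\epsilon$, already for $d=1$. For hard losses, larger cohorts help only within a window of sizes, which we identify (Section 6).

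## 2 Related Work

### 2.1 Communication in Federated Optimization

**Decomposable Objectives.** Bit complexity in optimization goes back to Tsitsiklis and Luo (1987). For well-conditioned sums of local functions, $\widetilde O(Nd)$ bits suffice and are essentially necessary (Alistarh and Korhonen, 2021). Braverman et al. (2016) prove a similar lower bound for mean estimation. Our term $Nd$ is of this known kind.

**Pairwise Objectives.** Vogel et al. (2019) and Colin et al. (2026) analyze repartitioning and gossip methods. The closest work is that of Gopalan et al. (2025), in which two parties holding $P$ and $Q$ estimate the scalar $\mathbb E_{P\times Q}f$ to accuracy $\delta$. They give a debiasing protocol and spectral lower bounds, obtaining $\delta^{-1/2}$ for Lipschitz kernels and $\delta^{-2/5}$ for $|a-b|$. With $\delta=\sqrt\epsilon$, these are the two-party counterparts of our exponents, and our sampled corrections follow their debiasing idea. The dependence on $N$, $M$ and $d$, the treatment of client selection, and the passage to optimization are what we add.

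**Techniques.** Lower bounds through the spread of inner products on rectangles come from the Gap-Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012). Woodruff and Zhang (2012) prove related multiparty bounds. Inputs with one index per block come from asymmetric communication complexity (Miltersen et al., 1998; Pătraşcu, 2011). Our compression step combines partial coloring (Beck, 1981) with unbiased halving, as used for distributed summaries by Huang and Yi (2014).

### 2.2 Client Participation

Eichner et al. (2019) and Cho et al. (2023) study cyclic schedules for decomposable objectives. Wang (2026) proves oracle lower bounds when the cohort size is capped. These works count rounds or vectors, so they do not measure the information that a pairwise loss requires.

## 3 Preliminaries and Notations

All parties know $\psi$ and $h$. Each client knows its own two distributions, which have finite support. Write $F_*=\inf F$.

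**Assumption 3.1.** (i) The loss $\psi$ is nonconstant on $[-1,1]^2$ and has a Lipschitz gradient. (ii) Each $h(\cdot;z):\mathbb R^d\to[-1,1]$ is $C_h$-Lipschitz and $L_h$-smooth, where $C_h,L_h\ge2$. (iii) $\|\nabla F(w)\|^2\ge2\mu(F(w)-F_*)$ whenever $F(w)\le F(0)$.

**Remark.** This is the pairwise setting of Vangapally et al. (2026) with bounded scores. Their variance and heterogeneity conditions hold because gradients are bounded. We impose PL on the initial sublevel set because a bounded smooth function that satisfies it everywhere is constant.

Constants $c,C$ may depend on $\psi,C_h,L_h,\mu$ only. The notation $\widetilde O$ also hides powers of $\log(d/\epsilon)$.

**Communication.** In each round the server selects at most $M$ clients and sends them one message, which is charged once. Each selected client then replies to the server. Messages are nonempty words of a fixed prefix-free code. Each party acts on its own data, its own messages, and shared randomness. The server has no data.

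An algorithm is *$\epsilon$-accurate* if the server's output satisfies $\mathbb E F(\hat w)-F_*\le\epsilon$ on every instance satisfying Assumption 3.1. Its *cost* is the worst-case expected number of bits. Under *cyclic participation*, the clients form $K$ equal groups visited in a fixed order, and the cohort is a uniform $M$-subset of the current group.

**Gradient kernels.** Define

$$A_1(a,b)=\sqrt{1-a^2}\,\partial_1\psi(a,b),\qquad A_2(a,b)=\sqrt{1-a^2}\,\partial_2\psi(b,a).$$

Smoothness and $|h|\le1$ give $\|\nabla h\|^2\le2L_h(1-|h|)$. Hence $\nabla h=\sqrt{1-h^2}\,\xi$ for a vector $\xi$ with $\|\xi\|\le\sqrt{2L_h}$. Suppressing $w$,

$$\nabla F=\mathbb E\big[\xi(z)A_1(h(z),h(z'))\big]+\mathbb E\big[\xi(z')A_2(h(z'),h(z))\big].\tag{2}$$

Swapping the classes swaps the kernels, so the proofs treat $A=A_1$. Let $\mu_0$ be half the smallest nonzero value among $\|A_1\|_\infty,\|A_2\|_\infty$.

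**Definition 3.2.** A *system of size $v$ and level $\eta$* for $A$ consists of scores $b_1,\dots,b_v$, finitely many scores $a_j$, and vectors $\Phi_j\in\mathbb R^v$ such that

$$\sum_j\|\Phi_j\|\le1,\qquad\sum_jA(a_j,b_l)\,\Phi_j=\eta\,\mathbf e_l\quad(l=1,\dots,v).$$

Let $m(t)$ be the largest $v$ for which $A_1$ or $A_2$ has a system of size $v$ and level $\sqrt{vt}$, or $0$ if there is none.

A system identifies $v$ scores whose frequencies can be read separately from the gradient. Its size can be reduced by deleting coordinates, and its level by scaling. Our bounds are expressed through

$$\boxed{\ \Lambda=Nd+B\,m(B\epsilon)+N\,m\!\left(\frac{N^2\epsilon}{\min\{d,N\}}\right),\qquad B=N\min\{1,d/M\}.\ }$$

## 4 Lower Bound for Arbitrary Participation

We first show that an optimizer must estimate the initial gradient. Fix $(a_0,b_0)$ with $|A(a_0,b_0)|=\|A\|_\infty>0$. A *probe* is a pair $(a,x)\in[-1,1]\times\mathbb R^d$ with $\|x\|\le1$.

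**Lemma 4.1.** For each $\kappa\in(0,1)$ there are constants $\theta,C>0$, independent of $d$, and a model $h$ with the following property. Suppose client $i$ holds finitely supported distributions $P_i$ of probes and $Q_i$ of scores. Let $\bar P,\bar Q$ be their averages. The clients can locally build an instance satisfying Assumption 3.1 with $\mu=\mu_0$ and

$$g:=\nabla F(0)=\theta\,\mathbb E_{(a,x)\sim\bar P}\Big[x\big((1-\theta)A(a,b_0)+\theta\,\mathbb E_{b\sim\bar Q}A(a,b)\big)\Big].\tag{3}$$

From any $\hat w$, the server can compute $\hat g$ with $\|\hat g-g\|\le C\sqrt{F(\hat w)-F_*}+\kappa\|g\|$.

We encode the following problem in $g$. Let $n=\lfloor N/2\rfloor$, and split $p=k\beta$ coordinates into $k$ blocks of length $\beta$. All random choices are independent.

- Client $i\le n$ holds a set $J_i$ with one uniform index from each block, and a vector $y_i\in\mathbb R^p$ that is uniform on $[-1,1]^{J_i}$ and zero elsewhere.
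- Matrices $X^1,\dots,X^s$ are uniform on $[-1,1]^{d\times p}$. Each is given to $\lfloor(N-n)/s\rfloor$ of the other clients, with no client receiving two.

The server must estimate $Z=(\sum_rX^r)(\sum_iy_i)$, for which $\mathbb E\|Z\|^2=nsdk/9$. Put $\tau=e^{-50}$.

**Lemma 4.2.** Let $k\ge100$, and let $(s,\beta)$ be either (a) $(1,\lceil M/d\rceil)$ or (b) $(\lceil n/d\rceil,1)$. Every algorithm using at most $nk/200$ bits in expectation has $\mathbb E\|\hat Z-Z\|^2\ge\tau^2\,\mathbb E\|Z\|^2$.

Case (a) is what defeats client selection. Each client needs only $k$ columns of the matrix, but the server does not know which. Either the client uploads order $k$ bits, or it must hear about a constant fraction of all $k\beta$ columns. The second option remains expensive when shared among $M$ clients.

**Theorem 4.3.** Let $\mu\le\mu_0$. There is $c>0$ such that, for all $d\ge1$, $2\le N\le c/\epsilon$ and $1\le M\le N$, every $\epsilon$-accurate algorithm has cost at least $c\Lambda$, whatever its selection rule.

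**Remark. Round Complexity:** Suppose each selected client exchanges at most $b$ bits per round. Serving the clients one at a time gives an algorithm with cohort size one. The original algorithm therefore needs $\Omega(Nm(N\epsilon)/(Mb))$ rounds. For the squared hinge loss and model-sized messages, this is polynomial in $1/\epsilon$.

## 5 Upper Bound under Cyclic Participation

Our algorithm sends coarse summaries of the scores and corrects them by sampling. Round scores to a grid $\Gamma\subset[-1,1]$ of size $\mathrm{poly}(1/\epsilon)$, and regard $A$ as a matrix on $\Gamma\times\Gamma$. Define

$$\mathcal U=\{A\nu:\|\nu\|_1\le1\},\qquad\mathcal V=\{A^\top\nu:\|\nu\|_1\le1\}.$$

All nets below are in the supremum norm.

**Lemma 5.1.** Let $t\ge\epsilon$ and $k=m(t)+1$. Both $\mathcal U$ and $\mathcal V$ have nets of radius $\eta(t)=\widetilde O(\sqrt{kt})$ and log-cardinality $\widetilde O(k)$.

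Uploads must also be unbiased, so that their errors cancel across clients.

**Lemma 5.2.** Suppose $\mathcal U$ has an $\eta$-net with at most $e^H$ points. Let $q$ be the empirical distribution of $n_0$ scores. There is a random distribution $\hat q$ with $O((1+H)\log(2n_0))$ atoms, whose weights are multiples of $1/n_0$, such that $\mathbb E\hat q=q$ and

$$\mathbb E\big[(A(\hat q-q))(a)^2\big]\le8\eta^2\quad\text{for all }a\in\Gamma.$$

Set $t_1=N\epsilon$ if $d\ge M$, and $t_1=N^2\epsilon/d$ otherwise. Set $t_2=B\epsilon$ and $\eta_i=\eta(t_i)$. To *announce* a message means to deliver it to every client. Sample sizes are rounded up, and indices are drawn uniformly with replacement using shared randomness.

---

**Algorithm 1: Estimating the first term of (2) to accuracy $O(\delta)$**

1. Each client $j$ draws $n_0=\lceil1/(N\delta^2)\rceil$ examples of each class. A positive example gives a *record* $(a,\xi)$, where $a$ is its rounded score. The rounded negative scores have empirical distribution $q_j$. For a function $u$, let $S(u)$ be the average of $\xi u(a)$ over all records of all clients.

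2. Client $j$ uploads the summary $\hat q_j$ of Lemma 5.2 at radius $\eta_1$ and keeps $e_j=q_j-\hat q_j$. Let $\bar q,\hat q,e$ be the averages of $q_j,\hat q_j,e_j$. The target is $S(A\bar q)=S(A\hat q)+S(Ae)$.

3. The server announces a net point $\tilde u$ within $\eta_2$ of $A\hat q$. For each of $\eta_2^2/\delta^2$ random records, the owner uploads $a$ and receives $(A\hat q-\tilde u)(a)$. Estimate $S(A\hat q)$ by $S(\tilde u)$ plus the sample mean of $\xi\,(A\hat q-\tilde u)(a)$.

4. Estimate $S(Ae)$ in one of two ways.
   - **If $d\ge M$:** Draw $\eta_1^2/\delta^2$ independent pairs of a record and a client $j$. Relay $a$ to client $j$, and relay $(Ae_j)(a)$ back to the owner. Use the sample mean of $\xi\,(Ae_j)(a)$.
   - **If $d<M$:** Upload $\eta_1^2/(N\delta^2)$ random records in full. Let $V(b)$ be their mean of $\xi A(a,b)$. The server announces an approximation $\widetilde V$, using a scaled $\eta_2$-net point of $\mathcal V$ for each coordinate. Upload $\eta_2^2/\delta^2$ scores $b\sim\bar q$. Use $\mathbb E_{\bar q}\widetilde V-\mathbb E_{\hat q}V$ plus the sample mean of $(V-\widetilde V)(b)$.

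5. Each client uploads one vector, the weighted sum of its terms in steps 3 and 4. The server adds these to its own terms.

---

The full method runs $O(\log(1/\epsilon))$ steps of gradient descent with these estimates.

**Theorem 5.3.** Suppose Assumption 3.1 holds and $2\le N\le1/\epsilon$. Under cyclic participation with any $K$ and $M\le N/K$, the method is $\epsilon$-accurate and has cost $\widetilde O(\Lambda)$. It uses $\widetilde O(N/M)$ rounds and $\widetilde O(1/\epsilon)$ evaluations of $h$ and $\nabla h$ in total.

**Remark. Optimality of Cyclic Participation:** Theorem 4.3 permits every selection rule, and $\Lambda$ does not involve $K$. Fixed groups, uniform sampling and adaptive selection therefore have the same bit complexity up to logarithmic factors.

**Comparison to Prior Work:** The number of gradient evaluations matches that of Vangapally et al. (2026). For fixed $N$ and $d$, the traffic falls from $\widetilde O(\epsilon^{-1})$ to $\widetilde O(\epsilon^{-1/4})$, as the next section shows. When $M=N/K$ the number of rounds is $\widetilde O(K)$, which is the usual benefit of large batches.

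## 6 Specific Surrogate Losses

**Theorem 6.1.** The following hold for all $t>0$.

1. Every loss in Assumption 3.1 has $m(t)=O(t^{-1/4})$.
2. There is such a loss $\psi(a,b)=\ell(a-b)$, with $\ell$ convex and decreasing, for which $1+m(t)=\Omega\big(t^{-1/4}/\log(2+1/t)\big)$.
3. For $\psi(a,b)=(1-a+b)_+^r$ with an integer $r\ge2$, we have $1+m(t)=\Theta(1+t^{-1/(2r+1)})$.
4. The square loss has $m(t)\le2$. The logistic and sigmoid losses, at a fixed scale, have $m(t)=O(\log(2+1/t))$.

The losses in part 4 therefore cost $\widetilde\Theta(Nd)$ bits. For parts 2 and 3, put $\alpha=1/4$ and $\alpha=1/(2r+1)$ respectively, and let $M_*=d(N/d)^{\alpha/(1-\alpha)}$. The optimal cost is $\widetilde\Theta(Nd+G\epsilon^{-\alpha})$, with $G$ as follows.

| Cohort size | $G$ | Hardest loss | Squared hinge |
|---|---|---|---|
| $M\le d$ | $N^{1-\alpha}$ | $N^{3/4}$ | $N^{4/5}$ |
| $d<M\le M_*$ | $(Nd/M)^{1-\alpha}$ | $(Nd/M)^{3/4}$ | $(Nd/M)^{4/5}$ |
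| $M>\max\{d,M_*\}$ | $N^{1-2\alpha}d^{\alpha}$ | $N^{1/2}d^{1/4}$ | $N^{3/5}d^{1/5}$ |

Larger cohorts begin to save bits only when $M$ exceeds $d$. The saving is sublinear in $M$ and ends at $M_*$.

## 7 Conclusion

We have determined the bit complexity of federated pairwise AUC maximization under the PL condition, up to logarithmic factors. It depends on the loss and on the cohort size, and a cyclic schedule attains it.

## 8 Limitations and Future Work

We treat $\mu$ and the smoothness parameters as constants and assume $N\le c/\epsilon$. The polynomial terms dominate only when $d$ is small relative to $(N\epsilon)^{-\alpha}$, so model traffic remains the main cost for large networks. Searching the nets may take exponential time. The complexity without the PL condition remains open.

## Appendix A: Analysis of the Lower Bound

### A.1 Auxiliary Lemmas

Information is measured in nats. Let $\Pi$ consist of all messages and all the algorithm's randomness. Clients holding copies of one input count as one player. We use three standard facts.

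- A random binary string of expected length $b$ has entropy at most $2b+1$.
- If $Y_1,Y_2,\dots$ are independent, then $\sum_iI(Y_i;W)\le I(Y_1,Y_2,\dots;W)$.
- For fixed randomness, the inputs producing a given transcript form a product set, and each player's factor is determined by the messages it sends and receives. Independent inputs therefore remain independent given $\Pi$, and each conditional law depends only on that player's messages and the randomness.

**Lemma A.1.** Let $Y$ be uniform on $[-1,1]^p$. Let $P$ project onto the eigenspaces of $\operatorname{Cov}(Y\mid W)$ with eigenvalues below $\tau$. Then $\mathbb E\operatorname{tr}P\le(2I(Y;W)+3p)/50$.

*Proof.* The eigenvalues $\lambda_i$ sum to at most $p$, so $\sum_i\ln\lambda_i\le p-50\operatorname{tr}P$. Gaussians maximize differential entropy for a given covariance. Hence

$$p\ln2-I(Y;W)\le\tfrac p2\ln(2\pi e)+\tfrac12\big(p-50\,\mathbb E\operatorname{tr}P\big).$$

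Rearrange and use $1+\ln(\pi e/2)<3$. ∎

### A.2 Proof of Lemma 4.1

For a small $\rho\le1$, define

$$\phi(w)=\int_0^{\|w\|}\min\{r,(2\rho-r)_+\}\,dr.$$

This function is $1$-Lipschitz and $1$-smooth. It equals $\|w\|^2/2$ for $\|w\|\le\rho$ and lies in $[\rho^2/2,\rho^2]$ elsewhere. Let $\lambda=|A(a_0,b_0)|$ and $\varsigma=\operatorname{sign}A(a_0,b_0)$. The model has three kinds of examples:

- an anchor, with score $\sin(\arcsin a_0+\varsigma\phi(w))$;
- probes $(a,x)$, with score $\sin(\arcsin a+\langle x,w\rangle)$;
- examples with a constant score $b$.

All scores are $1$-Lipschitz and $2$-smooth. Give client $i$ the positive distribution $(1-\theta)\delta_{\rm anchor}+\theta P_i$ and the negative distribution $(1-\theta)\delta_{b_0}+\theta Q_i$. Only probes have a nonzero gradient at $0$, which proves (3).

The loss between the anchor and $b_0$ is $F_0(w)=f(\phi(w))$, where $f'(0)=\lambda$ and $f'$ is Lipschitz. On the ball $\|w\|\le\rho$, the map

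$$\nabla F_0(w)-\lambda w=\big(f'(\phi(w))-\lambda\big)w$$

is $O(\rho^2)$-Lipschitz. For $\|w\|\ge\rho$ and small $\rho$, we have $F_0(w)\ge F_0(0)+\lambda\rho^2/4$.

The difference $F-F_0$ is a combination of bounded smooth pair losses with total absolute weight at most $4\theta$. Choosing first $\rho$ and then $\theta$ small therefore ensures that

- $\nabla F(w)-\lambda w$ is $(\kappa\lambda/2)$-Lipschitz on the ball;
- $F(w)\ge F(0)+\lambda\rho^2/8$ for $\|w\|\ge\rho$.

Thus $F$ is $(\lambda/2)$-strongly convex on the ball, whose interior contains the initial sublevel set and the global minimizer $w_*$. This gives the PL condition. It also gives $\|w_*\|\le2\|g\|/\lambda$, and so

$$\|g+\lambda w_*\|\le\tfrac{\kappa\lambda}2\|w_*\|\le\kappa\|g\|.$$

Let $\tilde w=\hat w$ if $\|\hat w\|\le\rho$, and $\tilde w=0$ otherwise. In both cases $\|\tilde w-w_*\|^2\le8(F(\hat w)-F_*)/\lambda$. Take $\hat g=-\lambda\tilde w$. ∎

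### A.3 Proof of Lemma 4.2

In case (a), let $W_i$ consist of the randomness and the messages sent or received by client $i$. In case (b), let $W_i=\Pi$. Write $X^r_j$ for row $j$ of $X^r$. We first show

$$\frac1n\sum_iI(J_i,y_i;W_i)\le\frac k{50},\qquad\frac1{nsd}\sum_{i,r,j}I(X_j^r;W_i)\le k\beta.\tag{4}$$

Let $\mathcal C\le nk/200$ be the expected number of bits.

*Case (a).* Let $U_i$ and $D_i$ be the strings that client $i$ sends and receives. The view $W_i$ is determined by $U_i$, the other inputs and the randomness. The last two are independent of $(J_i,y_i)$, so $I(J_i,y_i;W_i)\le H(U_i)$. These entropies sum to at most $2\mathcal C+n\le nk/50$.

The view is also determined by $D_i$, the client's own input and the randomness. Hence $I(X^1;W_i)\le H(D_i)$. Each download reaches at most $M$ clients, so these entropies sum to at most $2M\mathcal C+n\le ndk\beta$. The rows of $X^1$ are independent, and (4) follows.

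*Case (b).* The information in $\Pi$ about all inputs is at most $2\mathcal C+1\le nk/50$. Independence and $sd\ge n$ give (4).

Next, let $\Sigma_i$ be the $k\times k$ covariance of the entries of $y_i$ on $J_i$, given $(W_i,J_i)$. Let $\Sigma_{irj}=\operatorname{Cov}(X_j^r\mid W_i)$, and put $X=\sum_rX^r$. Revealing $X$ and all the sets $J_i$ can only help the server. By conditional independence,

$$\mathbb E\|\hat Z-Z\|^2\ge\sum_{i,j}\mathbb E\big[X_{j,J_i}^\top\Sigma_iX_{j,J_i}\big].$$

The law of $(J_i,y_i)$ given $(\Pi,X)$ depends only on $W_i$. Thus $X$ and $J_i$ are independent given $W_i$. Also, $\operatorname{Cov}(X_j\mid W_i)=\sum_r\Sigma_{irj}$, because $s=1$ in case (a) and the matrices are conditionally independent in case (b). Averaging over $X$ yields

$$\mathbb E\|\hat Z-Z\|^2\ge\sum_{i,r,j}\mathbb E\operatorname{tr}\big(\Sigma_i\,\Sigma_{irj}[J_i]\big),\tag{5}$$

where $[J_i]$ denotes a principal submatrix.

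Let $P_i$ and $P_{irj}$ be the projections of Lemma A.1 for these covariances. Each covariance satisfies $\Sigma\succeq\tau(I-P)$. Therefore

$$\operatorname{tr}\big(\Sigma_i\,\Sigma_{irj}[J_i]\big)\ge\tau^2\big(k-\operatorname{tr}P_i-\operatorname{tr}P_{irj}[J_i]\big).\tag{6}$$

By Lemma A.1 and (4), the average of $\mathbb E\operatorname{tr}P_i$ is at most $k/10$. Likewise, the average of $\mathbb E\operatorname{tr}P_{irj}$ is at most $k\beta/10$.

It remains to show that the well-known directions of $X$ are not concentrated on $J_i$. The diagonal entries of $P_{irj}$ are functions of $W_i$ with values in $[0,1]$. In each block, compare the joint law of $W_i$ and the chosen index with the product of their marginals. Pinsker's inequality, Cauchy–Schwarz and independence of the indices give

$$\mathbb E\operatorname{tr}P_{irj}[J_i]\le\frac1\beta\,\mathbb E\operatorname{tr}P_{irj}+\sqrt{\tfrac k2\,I(J_i;W_i)}.$$

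By (4) and concavity, the right side averages to at most $k/10+k/10$. Substituting into (5) and (6) gives

$$\mathbb E\|\hat Z-Z\|^2\ge0.7\,\tau^2nsdk\ge\tau^2\,\mathbb E\|Z\|^2.\qquad∎$$

### A.4 Main Proof of Theorem 4.3

Apply Lemma 4.1 with $\kappa=\tau/8$. We bound the cost by each term of $\Lambda$ separately, using the following observation. Suppose a random vector $g^\circ$ satisfies

$$\mathbb E\|g-g^\circ\|^2\le\kappa^2\,\mathbb E\|g^\circ\|^2,\qquad\mathbb E\|\hat g-g^\circ\|^2\ge\tau^2\,\mathbb E\|g^\circ\|^2.\tag{7}$$

For an $\epsilon$-accurate algorithm, the triangle inequality gives $\tau\|g^\circ\|_{L^2}\le C\sqrt\epsilon+3\kappa\|g^\circ\|_{L^2}$. Hence

$$\mathbb E\|g^\circ\|^2\le C'\epsilon.\tag{8}$$

**The term $Nd$.** Give client $i$ the single probe $(a_0,x_i/\sqrt d)$, with independent $x_i$ uniform on $[-1,1]^d$. Let $Q_i=\delta_{b_0}$. Then $g$ is a fixed multiple of $\sum_ix_i$, and $\mathbb E\|g\|^2=\theta^2\lambda^2/(3N)$.

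If the cost is at most $Nd/4$, then $\sum_iI(x_i;\Pi)\le Nd$. By conditional independence and Lemma A.1, every estimate of $\sum_ix_i$ has mean squared error at least $0.9\,\tau Nd$. So (7) holds with $g^\circ=g$. This contradicts (8) when $N\epsilon$ is below a small constant.

**The other two terms.** Use case (a) of Lemma 4.2 with $t=B\epsilon$, or case (b) with $t=N^2\epsilon/\min\{d,N\}$. In both cases $t\ge sn\epsilon/\beta$. Moreover, $n/\beta$ is at least $B/6$ in case (a) and $N/3$ in case (b). It therefore suffices to prove that the cost is $\Omega(n\,m(t)/\beta)$.

Let $k=\lfloor c_1m(t)/\beta\rfloor$ for a small constant $c_1\le1/3$. If $k<100$, the claim follows from the term $Nd$. Otherwise take a system of size $3p$, where $p=k\beta$, and level $\eta=\sqrt{m(t)t}$. Arrange its scores in triples $(b_{l1},b_{l2},b_{l3})$.

For each $l$, choose a unit vector $\nu_l\in\mathbb R^3$ orthogonal to $(1,1,1)$ and to the $l$-th triple of coordinates of $\sum_jA(a_j,b_0)\Phi_j$. Define $\Psi_j\in\mathbb R^p$ by taking the inner product of the $l$-th triple of $\Phi_j$ with $\nu_l$. Then

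$$\sum_j\|\Psi_j\|\le1,\qquad\sum_jA(a_j,b_0)\Psi_j=0,\qquad\sum_jA(a_j,b_{lu})\Psi_j=\eta\,\nu_{lu}\,\mathbf e_l.$$

Client $i\le n$ uses the probability distribution

$$Q_i=\frac1{3k}\sum_{l\in J_i}\sum_{u=1}^3(1+y_{il}\nu_{lu})\,\delta_{b_{lu}}.$$

It satisfies $\sum_j\mathbb E_{b\sim Q_i}A(a_j,b)\Psi_j=\eta y_i/(3k)$. All other clients use $\delta_{b_0}$.

Put $R=3/\kappa^2$. Let $\widetilde X^r=X^r$ if $\sum_j\|X^r\Psi_j\|\le R\sqrt d$, and $\widetilde X^r=0$ otherwise. A holder of $X^r$ forms $\zeta_j=\widetilde X^r\Psi_j/(R\sqrt d)$ and gives mass $\|\zeta_j\|$ to the probe $(a_j,\zeta_j/\|\zeta_j\|)$. All remaining probe mass, at every client, has $x=0$. By (3),

$$g=\gamma\Big(\sum_r\widetilde X^r\Big)\Big(\sum_iy_i\Big),\qquad\gamma=\frac{\theta^2\eta\,\lfloor(N-n)/s\rfloor}{3kR\sqrt d\,N^2}.$$

Set $g^\circ=\gamma Z$. Since $\mathbb E\|X^r\Psi_j\|\le\sqrt d\,\|\Psi_j\|$, Markov's inequality gives $\Pr(\widetilde X^r\ne X^r)\le1/R$. The differences $X^r-\widetilde X^r$ are independent and symmetric, and

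$$\mathbb E\|X^r-\widetilde X^r\|_F^2\le dp/R=\kappa^2\,\mathbb E\|X^r\|_F^2.$$

The vector $\sum_iy_i$ is independent of them, and its second-moment matrix is a multiple of the identity. This proves the first inequality in (7).

If the cost is at most $nk/200$, Lemma 4.2 proves the second. However,

$$\mathbb E\|g^\circ\|^2=\frac{\gamma^2nsdk}9\ge\frac{c\,\eta^2}{snk}\ge\frac{c\,t\beta}{c_1sn}\ge\frac{c\,\epsilon}{c_1},$$

with $c$ independent of $c_1$. For small $c_1$ this contradicts (8). So the cost exceeds $nk/200=\Omega(n\,m(t)/\beta)$. ∎

## Appendix B: Analysis of the Cyclic Algorithm

### B.1 Auxiliary Results

A class of functions *$\gamma$-shatters* $x_1,\dots,x_k$ if there are levels $r_l$ such that, for every $\sigma\in\{\pm1\}^k$, some member $f_\sigma$ satisfies $\sigma_l(f_\sigma(x_l)-r_l)\ge\gamma$ for all $l$.

**Covering theorem (Alon et al., 1997).** If a class of functions from an $n$-point set to $[-C,C]$ does not $\gamma$-shatter any $k$ points, it has a $4\gamma$-net of log-cardinality $O(k\log^2(2+nC/\gamma))$.

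A compact convex symmetric class takes every vector of values in $[-\gamma,\gamma]^k$ on a $\gamma$-shattered set. Indeed, the members $(f_\sigma-f_{-\sigma})/2$ show that its restriction has support function at least $\gamma\|\cdot\|_1$.

We also use the Gilbert–Varshamov bound: $\{\pm1\}^p$ contains a *code* of at least $e^{p/8}$ vectors with pairwise Hamming distance at least $p/4$.

### B.2 Proof of Lemma 5.1

Put $\chi=\sqrt{2\ln(2|\Gamma|)}$ and $\gamma=\chi\sqrt{kt}$. Suppose $\mathcal V$ $\gamma$-shatters $b_1,\dots,b_k$. For each sign vector $\sigma$, choose $\nu^\sigma$ with $\|\nu^\sigma\|_1\le1$ and $(A^\top\nu^\sigma)(b_l)=\gamma\sigma_l$.

Take the Rademacher projection $\Phi_a=\mathbb E_\sigma[\nu^\sigma_a\sigma]$. Then $\sum_aA(a,b_l)\Phi_a=\gamma\mathbf e_l$. With $u_a$ a unit vector in the direction of $\Phi_a$,

$$\sum_a\|\Phi_a\|=\mathbb E\sum_a\nu_a^\sigma\langle\sigma,u_a\rangle\le\mathbb E\max_a|\langle\sigma,u_a\rangle|\le\chi.$$

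Dividing by $\chi$ gives a system of size $k$ and level $\sqrt{kt}$, contradicting $k>m(t)$. The covering theorem now gives a $4\gamma$-net of $\mathcal V$ with log-cardinality $H=\widetilde O(k)$.

Next suppose $\mathcal U$ $17\gamma$-shatters $p$ points. For each codeword $\sigma$, place the signed measure $\sigma/p$ on these points. Distinct codewords satisfy

$$\|A^\top(\sigma-\sigma')/p\|_\infty=\max_{u\in\mathcal U}\langle u,\sigma-\sigma'\rangle/p\ge17\gamma/2>8\gamma.$$

They therefore need distinct net points, so $p\le8H$. Applying the covering theorem to $\mathcal U$ completes the proof with $\eta(t)=68\gamma$. ∎

### B.3 Proof of Lemma 5.2

Let $p=\lfloor8H\rfloor+1$. Start with $n_0$ atoms of weight $1/n_0$. Repeat the following step while some $2p$ atoms have a common weight $\omega$.

Arrange these atoms in $p$ pairs. Each codeword $\sigma$ selects one atom from each pair, and $q_\sigma$ denotes the uniform distribution on the selected atoms. There are more codewords than net points, so two distinct codewords satisfy $\|A(q_\sigma-q_{\sigma'})\|_\infty\le2\eta$. Choose one of the two with a fair coin. In every pair where they differ, double the chosen atom and delete its partner.

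The distribution changes by $\pm p\omega(q_\sigma-q_{\sigma'})$, so it evolves as a martingale. Each step moves mass at least $p\omega/2$ from weight $\omega$ to weight $2\omega$. Hence there are at most $2/(p\omega)$ steps at weight $\omega$. At any fixed $a$, the squared increments of its image under $A$ sum to at most

$$\sum_\omega\frac2{p\omega}(2\eta p\omega)^2=8\eta^2\sum_\omega p\omega\le8\eta^2,$$

because the weights double and $2p\omega\le1$. At termination, each of the at most $1+\log_2n_0$ weights is carried by fewer than $2p$ atoms. ∎

### B.4 Main Proof of Theorem 5.3

Take $T=\lceil C\log(1/\epsilon)\rceil$ descent steps and $\delta^2=c\epsilon/T$. Let $\Gamma$ have spacing at most $\delta^2$. The kernel is $\tfrac12$-Hölder, so rounding the scores changes (2) by $O(\delta)$. Other real numbers are sent with $O(\log(d/\epsilon))$ bits each, which adds another $O(\delta)$.

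**Estimation error.** Given the negative samples, $S(A\bar q)$ is an average of $Nn_0$ independent bounded vectors. Its conditional mean is another such average. Thus $S(A\bar q)$ estimates the first term of (2) with mean squared error $O(\delta^2)$.

The correction in step 3 is unbiased and has summands of norm $O(\eta_2)$. Its mean squared error is $O(\delta^2)$.

If $d\ge M$, the summands in step 4 have conditional mean $S(Ae)$. By Lemma 5.2 their second moment is $O(\eta_1^2)$, so the mean squared error is again $O(\delta^2)$.

If $d<M$, the $e_j$ are independent and centered given the samples. Therefore $\mathbb E(Ae)(a)^2\le8\eta_1^2/N$. The quantity $\mathbb E_{\bar q}V-\mathbb E_{\hat q}V$ is the sample mean of $\xi\,(Ae)(a)$, so it estimates $S(Ae)$ with mean squared error $O(\delta^2)$.

For the last correction, let $\rho_j$ be the sample mean of $|\xi_j|$. Coordinate $j$ of $V$ lies in $\rho_j\mathcal V$, and $\sum_j\rho_j^2\le2L_h$. Announcing the $\rho_j$ and $d$ net points gives $\sup_b\|V(b)-\widetilde V(b)\|=O(\eta_2)$. This correction also has mean squared error $O(\delta^2)$.

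The second term of (2) is handled by swapping the classes. Run $O(\log(1/\epsilon))$ independent copies of the full estimate. Each is within $C\delta$ of $\nabla F$ with probability at least $3/4$. Select a copy that is within $2C\delta$ of more than half of the copies. Except with probability $c\epsilon/T$, such a copy exists and has error at most $3C\delta$.

**Descent.** Let $L\ge\mu$ be a smoothness constant of $F$. Starting at $0$, the update $w^+=w-\hat g/L$ satisfies

$$F(w^+)\le F(w)-\frac{\|\nabla F(w)\|^2}{2L}+\frac{\|\hat g-\nabla F(w)\|^2}{2L}.$$

When all estimates succeed, our choice of $\delta$ gives $\|\hat g-\nabla F\|^2\le\mu\epsilon/(4T)$. While the gap $F(w)-F_*$ exceeds $\epsilon/4$, the iterates stay in the initial sublevel set and the gap contracts by $1-\mu/(2L)$. It therefore reaches $\epsilon/4$ within $T$ steps. The remaining steps increase it by at most $\epsilon/8$ in total. Since $F$ is bounded, failures of total probability $O(c\epsilon)$ add at most $\epsilon/2$ in expectation for small $c$.

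**Schedule.** Call $\lceil C\frac N{KM}\log(1/\epsilon)\rceil$ consecutive cycles a *pass*. Each descent step needs a constant number of passes, including the announcement of the rounded update. Except with probability $c\epsilon$, every client appears in every pass. Otherwise the server stops and outputs $0$.

A pass has $\widetilde O(N/M)$ rounds. Announcements are repeated in each round. A message for one client is appended once, when that client first appears in the pass. Idle replies cost $\widetilde O(N)$ bits.

**Cost.** Let $k_i=m(t_i)+1$, so that $\eta_i^2/\delta^2=\widetilde O(k_it_i/\epsilon)$. Up to logarithmic factors and an additive $Nd$, the costs are as follows.

| Operation | Bits |
|---|---|
| Model updates and step 5 | $Nd$ |
| Step 2 | $Nk_1$ |
| Step 3 | $(N/M)k_2+k_2t_2/\epsilon\le2Bk_2$ |
| Step 4, $d\ge M$ | $k_1t_1/\epsilon=Nk_1$ |
| Step 4, $d<M$ | $dk_1t_1/(N\epsilon)+(Nd/M)k_2+k_2t_2/\epsilon=Nk_1+2Bk_2$ |

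If $d\ge M$, then $B=N$ and $Nk_1=N+Bm(B\epsilon)$. Otherwise $d<N$ and $Nk_1=N+Nm(N^2\epsilon/d)$. The total is $\widetilde O(\Lambda)$ in both cases. Finally, each run of Algorithm 1 evaluates $2Nn_0=\widetilde O(1/\epsilon)$ examples. ∎

## Appendix C: Proof of Theorem 6.1

For a loss $\ell(a-b)$ we have $A_2(a,b)=-A_1(-a,-b)$, so one kernel suffices. The argument for part 1 applies to both kernels.

**Upper bounds.** Consider a system of size $v$ and level $\eta$, and write $A_a=(A(a,b_l))_{l\le v}$. Then $\sum_j\Phi_jA_{a_j}^\top=\eta I$. Let $E\subset\mathbb R^v$ be a subspace of dimension at most $v/2$. Multiplying by the projection onto $E^\perp$ and taking traces gives

$$\eta v/2\le\sup_a\operatorname{dist}(A_a,E).\tag{9}$$

The choice $E=\{0\}$ covers bounded $v$, so assume $v$ is large.

For a general loss, $A$ is Lipschitz in $b$. Take the functions that are constant on each of $\lfloor v/2\rfloor$ equal intervals. The distance in (9) is $O(v^{-1/2})$, so $\eta=O(v^{-3/2})$.

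For the hinge power $r$, note that the $b_l$ are distinct. Overlaying a uniform partition and a quantile partition divides $[-1,1]$ into at most $v/(2r)$ intervals, each of length $O(1/v)$ and containing $O(1)$ of the $b_l$. Take the piecewise polynomials of degree below $r$. The function $b\mapsto(1-a+b)_+^{r-1}$ is such a polynomial on all but at most one interval, where it is $O(v^{1-r})$. Thus $\eta=O(v^{-r})$.

For the logistic and sigmoid losses, $A(a,\cdot)$ is uniformly bounded and analytic on a fixed complex neighborhood of $[-1,1]$. By Bernstein's approximation theorem, polynomials of degree below $\lfloor v/2\rfloor$ approximate it within $O(e^{-cv})$. Thus $\eta=O(e^{-cv})$. For the square loss the kernel has rank two, so $v\le2$.

Substituting $\eta=\sqrt{vt}$ gives all the stated upper bounds.

**Lower bound for hinge powers.** Let $\Delta=1/(2rv)$, and divide $[1/4,3/4]$ into $v$ equal intervals. In each interval, take the $r$-th finite difference in $a$, with step $\Delta$, of $(1-a+b)_+^{r-1}$.

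As functions of $b$, these differences are B-splines whose supports have disjoint interiors. At the midpoint $b_l$ of its support, each equals the same nonzero constant times $\Delta^{r-1}$. Attach the vector $\mathbf e_l$ to the coefficients of the $l$-th difference, divide each coefficient by $\sqrt{1-a^2}\ge1/2$, and normalize by $O(v)$. This gives a system of size $v$ and level $\Omega(v^{-r})$, proving part 3.

**A hardest convex loss.** For $j\ge1$, choose a prime $p_j\in(2^j,2^{j+1})$. Choose disjoint intervals $I_j\subset[0,1/8]$ of length $1/(16j^2)$, with midpoints $x_j$. For fixed $j$, write $p=p_j$ and $\Delta=|I_j|/(2p)$, and set

$$c_i=\left(\frac ip\right)+p^{-1/2},$$

where $(\frac ip)$ is the Legendre symbol. The circulant matrix $H=(c_{u-l})_{0\le u,l<p}$ has eigenvalue $\sqrt p$ at frequency zero. Its other eigenvalues are Gauss sums of modulus $\sqrt p$. Hence $H^\top H=pI$.

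Define $\varphi(x_j+i\Delta)=\Delta c_i/4$ for $|i|<p$. Let $\varphi$ vanish at the endpoints of the intervals and outside them, and interpolate linearly. Then $\varphi$ is $1$-Lipschitz. The loss defined by

$$\ell'(x)=x-3+\varphi(x)$$

is $2$-smooth, convex and decreasing on $[-2,2]$.

Put $a_u=x_j+u\Delta$ and $b_l=l\Delta$. Since $a_u-b_l\in I_j$,

$$\ell'(a_u-b_l)-2\ell'\big(a_u+\tfrac14-b_l\big)+\ell'\big(a_u+\tfrac12-b_l\big)=\tfrac\Delta4H_{ul}.$$

To the scores $a_u,\ a_u+\frac14,\ a_u+\frac12$, attach row $u$ of $H$ with coefficients $1,-2,1$, each divided by the corresponding $\sqrt{1-a^2}\ge1/2$. The norms of these vectors sum to $O(p^{3/2})$. After normalization they form a system of size $p$ and level

$$\Omega(\Delta p^{-1/2})=\Omega(p^{-3/2}j^{-2}).$$

Therefore $m(t)\ge p_j$ whenever $(jp_j)^4\le c/t$. Taking the largest such $j$ proves part 2 for small $t$. For the remaining $t$ the claim is immediate. ∎
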